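# A Polynomial-Time Lower Bound for the Capacitated Vehicle Routing Problem That Satisfies All Bin-Packing Capacity Constraints up to a Fixed Overload

Claude

*Autonomous unpublished manuscript*

The capacity constraints of the capacitated vehicle routing problem (CVRP) require every set of customers to be entered at least as many times as its bin-packing number. The linear programming (LP) relaxation of the two-commodity flow formulation satisfies only a fractional form of them, the multistar inequalities. In this paper, we strengthen that formulation. For every fixed $\varepsilon>0$ and arbitrary demands, we compute in deterministic polynomial time a fractional solution whose cost is a valid lower bound. It satisfies all multistar inequalities and all capacity constraints for vehicles enlarged by the factor $1+\varepsilon$. Moreover, a set entered $m$ times can be loaded on $m$ vehicles of which only $O_\varepsilon(\log(m+1))$ need the enlargement. For integer demands and any fixed vehicle capacity, all capacity constraints are enforced exactly. We show that a running time polynomial in $1/\varepsilon$ would imply P = NP and that, for $\varepsilon<1/2$, no LP of polynomial size gives the same guarantee. The algorithm is of theoretical interest only, because its exponent grows very quickly with $1/\varepsilon$.

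*Subject classifications:* programming, integer: commodity flow formulations, cutting planes; transportation: capacitated vehicle routing.

## Introduction

In the capacitated vehicle routing problem (CVRP), vehicles of capacity $Q$ leave a depot to deliver indivisible demands, and the total cost of their routes is to be minimized. Exact methods for the problem depend on lower bounds, and the basic inequalities behind these bounds are the *capacity constraints*. They state that a customer set $S$ must be entered at least $r(S)$ times, where $r(S)$ is the number of bins of size $Q$ needed to pack the demands of $S$.

There are exponentially many of these constraints, and a single right-hand side is strongly NP-hard to evaluate. They are therefore usually replaced by weaker inequalities. The work closest to ours falls into three groups.

(i) *Commodity flow formulations* imply fractional forms of the capacity constraints. Baldacci et al. (2004) introduce the two-commodity formulation and prove that its LP relaxation, with flow inequalities, implies all multistar inequalities (see also Letchford et al. 2002). They note that this relaxation can violate capacity constraints, as can the set-partitioning relaxation. Letchford and Salazar-González (2006) show that the two-commodity and one-commodity bounds coincide. Letchford and Salazar-González (2015) give stronger multicommodity formulations and enforce the knapsack large multistar inequalities in pseudo-polynomial time. Further pseudo-polynomial bounds appear in Letchford and Salazar-González (2019). The knapsack inequalities capture the *fractional* bin-packing number, which is within a logarithmic additive term of $r(S)$ by Hoberg and Rothvoss (2017).

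(ii) *Branch-and-cut methods* use the rounded capacity constraints, in which $r(S)$ is replaced by the total demand divided by $Q$ and rounded up. Their separation problem is NP-hard (Diarrassouba 2017), and it is treated by heuristics or by integer programming (see, e.g., Liu et al. 2026).

(iii) *Algorithms for cuts with congruence conditions* apply when $Q$ is small. For $Q=2$ the capacity constraints are the odd-set inequalities of matching, which are separated by the method of Padberg and Rao (1982). For a fixed prime power $Q$, the rounded constraints can be separated by applying the algorithm of Nägele et al. (2019). Nägele and Zenklusen (2020) give a randomized approximation scheme and structural results for congruency-constrained cuts. These results do not treat the bin-packing number.

This paper extends the two-commodity formulation so that its relaxation reflects *integer* bin packing on every customer set. For each fixed $\varepsilon>0$, we compute in polynomial time a fractional solution that costs no more than an optimal CVRP solution and has the following property. If the edges leaving a set $S$ have total value at least $2m$ and less than $2m+2$, then $S$ can be loaded on $m$ vehicles. No vehicle carries more than $(1+\varepsilon)Q$, and only $O_\varepsilon(\log(m+1))$ carry more than $Q$ (Theorems 1 and 3). There is no loss in the number of vehicles, and no restriction on the fleet size or the size of the demands.

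For integer data with $Q<1/\varepsilon$, no overload occurs. In particular, for every fixed $Q$ we obtain a polynomial-time bound that dominates all the relaxations compared by Baldacci et al. (2004) (Theorem 4). We know of no earlier polynomial-time bound with either guarantee. The main step is an exact separation algorithm for bin-packing capacity constraints when the bin size is a fixed integer (Theorem 2).

Section 1 recalls the formulations that we need, and §2 presents the new one. In §3 we state what its relaxation implies and solve the separation problem. The bounding algorithm is given in §4 and its limits in §5. Conclusions follow in §6, and the Appendix contains the proofs.

## 1. The CVRP and Its Formulations

**Problem Description.** We are given a complete undirected graph on a depot $0$ and customers $V'=\{1,\dots,n\}$, with nonnegative integer edge costs $c_e$. The capacity $Q$ and the demands $q_i\in\{1,\dots,Q\}$ are integers, and all data are encoded in binary. A customer set $T$ is *feasible* if $q(T)=\sum_{i\in T}q_i\le Q$. A solution consists of $M\le n$ routes through the depot whose customer sets are nonempty, feasible, and partition $V'$. Its minimum cost is $z^*$, with $z^*=\infty$ if there is no solution.

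We use a copy $n+1$ of the depot, with $q_0=q_{n+1}=0$, so that routes become paths from $0$ to $n+1$. The set $\bar E$ consists of all edges with at least one end in $V'$. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $y(F)=\sum_{e\in F}y_e$ for any vector $y$. Logarithms are to base 2.

### 1.1. The Two-Index and Set-Partitioning Formulations

Let $r(S)$ and $r_\varepsilon(S)$ be the bin-packing numbers of $S\subseteq V'$ for bins of size $Q$ and $(1+\varepsilon)Q$, respectively. The relaxation $LF1$ of the two-index formulation minimizes $c\xi$ over $\xi\in[0,1]^{\bar E}$, subject to $\xi(\delta(i))=2$ for $i\in V'$, $\xi(\delta(V'))=2M$, and the capacity constraints

$$\xi(\delta(S))\ge 2r(S)\qquad\forall S\subseteq V'.\tag{1}$$

The set-partitioning relaxation $LF3$ has a variable $\zeta_R\ge0$ for each feasible route $R$. These variables sum to $M$, and those of the routes through any given customer sum to 1. The optimal value of a relaxation is denoted by $z(\cdot)$.

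### 1.2. The Two-Commodity Flow Formulation

The relaxation $\overline{LF4}$ of Baldacci et al. (2004) minimizes $c\xi$ subject to

$$\sum_j(x_{ji}-x_{ij})=2q_i,\qquad \xi(\delta(i))=2\qquad\forall i\in V',\tag{2}$$

$$\sum_jx_{0j}=q(V'),\qquad\sum_jx_{j0}=MQ-q(V'),\qquad\sum_jx_{n+1,j}=MQ,\tag{3}$$

$$x_{ij}+x_{ji}=Q\xi_{ij},\quad x_{ij}\ge q_j\xi_{ij},\quad x_{ji}\ge q_i\xi_{ij},\quad0\le\xi_{ij}\le1\qquad\forall\{i,j\}\in\bar E.\tag{4}$$

By their Lemmas 3 and 4, the solutions with integer $\xi$ correspond to the CVRP solutions. Their Lemma 5 follows by summing the flow equations over $S$:

$$Q\,\xi(\delta(S))=2q(S)+2\sum_{i\in S,\,j\notin S}x_{ij}\ \ge\ 2q(S)+2\sum_{i\in S,\,j\notin S}q_j\xi_{ij}.\tag{5}$$

These are the multistar inequalities. Constraints (2)–(4) also force $x_{j,n+1}=0$ for all $j$, and hence $\xi(\delta(V'))=2M$.

## 2. A Strengthened Two-Commodity Flow Formulation

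Fix $0<\varepsilon\le1$ and let $K=\lceil2/\varepsilon\rceil$. Customer $i$ is *large* if $q_i>Q/K$, and *small* otherwise. Let $L$ be the set of large customers. Let $\mathcal P$ be the family of nonempty feasible subsets of $L$, so that $|\mathcal P|\le n^K$.

Each $i\in L$ receives the *coarse size* $p_i=\lfloor K^2q_i/Q\rfloor\in\{K,\dots,K^2\}$. For $S\subseteq L$, let $\bar r(S)$ be the bin-packing number of the coarse sizes for bins of size $K^2$. For all $T\subseteq L$,

$$q(T)\le Q\ \Longrightarrow\ p(T)\le K^2\ \Longrightarrow\ q(T)\le(1+1/K)Q.\tag{6}$$

The second implication holds because $T$ has at most $K$ members and rounding removes less than $Q/K^2$ from each.

Let $\Pi$ be the set of vectors $\pi\in\mathbb R_+^{V'}$ with $\pi(T)\le1$ for every feasible $T$. We introduce three groups of nonnegative variables.

- For $l\in V'$, the vector $u^l\in\mathbb R^{\bar E}$ describes the route that serves $l$.
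- For $P\in\mathcal P$, the variable $\zeta_P$ indicates that $P$ is the set of large customers of some route.
- For $P\in\mathcal P$, the vector $v^P\in\mathbb R^{\bar E}$ describes that route.

Relaxation $LF5$ minimizes $c\xi$ subject to (2)–(4) and

$$u^l\le\xi,\qquad u^l(\delta(S))\ge2\qquad\forall\, l\in S\subseteq V',\tag{7}$$

$$\sum_{l\in V'}\pi_lu^l_e\le\xi_e\qquad\forall e\in\bar E,\ \pi\in\Pi,\tag{8}$$

$$\xi(\delta(S))\ge2\min\{K,\lceil q(S)/Q\rceil\}\qquad\forall S\subseteq V',\tag{9}$$

$$\sum_{P\in\mathcal P}v^P\le\xi,\qquad\sum_{P\ni i}\zeta_P=1\qquad\forall i\in L,\tag{10}$$

$$v^P(\delta(S))\ge2\zeta_P\qquad\forall P\in\mathcal P,\ S\subseteq V',\ P\cap S\ne\varnothing,\tag{11}$$

$$\sum_{P:\,P\cap S\ne\varnothing}\zeta_P\ge\bar r(S)\qquad\forall S\subseteq L.\tag{12}$$

Formulation $F5$ requires in addition that $\xi$ be integer.

Constraints (7)–(8) adapt the idea of Letchford and Salazar-González (2015) of imposing knapsack inequalities on commodity flows. The left-hand side of (12) counts each route once, as in the strengthened capacity inequalities of Baldacci et al. (2008). The rounding of large demands follows the dual approximation method of Hochbaum and Shmoys (1987).

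**Lemma 1.** *Every CVRP solution extends to a solution of $F5$, and every solution of $F5$ defines a CVRP solution of the same cost.*

**Proof.** See the appendix. □

## 3. A Lower Bound Based on the Strengthened Formulation

We will separate (8) only approximately. Call a point *admissible* if it satisfies all constraints of $LF5$ when the right-hand side of (8) is replaced by $(1+1/n)\xi_e$. Every feasible solution of $LF5$ is admissible.

**Theorem 1.** *There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the following holds for every admissible point and every nonempty $S\subseteq V'$. The customers of $S$ can be assigned to*

$$m=\lfloor\xi(\delta(S))/2\rfloor$$

*vehicles so that no load exceeds $(1+\varepsilon)Q$ and at most $C_\varepsilon\log(m+1)$ loads exceed $Q$. In particular, every admissible point satisfies the multistar inequalities (5) and*

$$\xi(\delta(S))\ge2r_\varepsilon(S)\qquad\forall S\subseteq V'.\tag{13}$$

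*If $\varepsilon Q<1$, it satisfies all capacity constraints (1).*

**Proof.** See the appendix. □

### 3.1. Comparison with Other Relaxations

By Theorem 1, the cost of an admissible point is at least $z(\overline{LF4})$. It is also at least the value of $LF1$ for vehicles of capacity $(1+\varepsilon)Q$, which equals $z(LF1)$ when $\varepsilon Q<1$. For larger $Q$, we do not claim that the rounded capacity constraints with right-hand side above $2K$ are satisfied.

Property (13) does not follow from $LF3$, even after all rounded capacity constraints are added. Take ten customers of demand 2, with $Q=5$, $M=5$, and $\varepsilon<1/5$. Arrange the customers in two pentagons $S_1$ and $S_2$. Let the depot edges and the pentagon edges cost 0, and all other edges cost 1.

Give value $1/2$ to each of the ten routes that serve two adjacent customers. This is an $LF3$ solution of cost 0. Its edge vector has $\xi(\delta(S))\ge|S|$ for all $S$, and $\xi(\delta(S))\ge|S|+1$ when $|S|\in\{1,3\}$. It therefore satisfies every rounded constraint $\xi(\delta(S))\ge2\lceil2|S|/5\rceil$.

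In contrast, (13) requires $\xi(\delta(S_1))\ge6$ and $\xi(\delta(S_2))\ge6$. Since $\xi(\delta(V'))=10$, the edges between the pentagons then have total value at least 1. Every admissible point thus costs at least $1=z^*$.

### 3.2. Separation of Bin-Packing Capacity Constraints

The difficult constraints of $LF5$ are (12). We separate them in the following setting. Let $B$ be a fixed positive integer and let $U$ be a set of items with sizes in $\{1,\dots,B\}$. For $S\subseteq U$, the vector $b(S)\in\mathbb Z_+^B$ counts the items of each size. A *pattern* is a vector $a\in\mathbb Z_+^B$ with $\sum_t ta_t\le B$. The bin-packing number $\rho(b)$ is the least number of patterns with sum $b$.

**Theorem 2.** *Fix $B$. Suppose we are given a list of sets $P\subseteq U$, each fitting in one bin, and rationals $\zeta_P\ge0$ with $\sum_{P\ni i}\zeta_P=1$ for all $i\in U$. Let $N(S)=\sum_{P\cap S\ne\varnothing}\zeta_P$. In deterministic polynomial time, one can find a set $S\subseteq U$ with $N(S)<\rho(b(S))$ or determine that none exists.*

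**Proof.** See the appendix. □

The proof uses two lemmas. The first writes each value of $\rho$ as a linear term plus a bounded correction that is controlled by a congruence class.

Call $w\in\mathbb Q_+^B$ a *weighting* if $wa\le1$ for all patterns $a$, and put $d_w(b)=\rho(b)-wb\ge0$. Let $\Lambda_w\subseteq\mathbb Z^B$ be the lattice generated by the patterns with $wa=1$ and the unit vectors $e_t$ with $w_t=0$.

**Lemma 2.** *From $B$ one can compute a finite set $W$ of weightings and a constant $C$ with the following property. For every $b\in\mathbb Z_+^B$ there is $w\in W$ such that*

(a) *$d_w(b)\le C$, and*

(b) *$d_w(b')\ge d_w(b)$ for every $b'\in\mathbb Z_+^B$ with $b'-b\in\Lambda_w$.*

**Proof.** See the appendix. □

Lemma 2 rests on the theory of group relaxations (Gomory 1965, Hoşten and Thomas 1999). It matters here that $\Lambda_w$ is generated by *all* patterns that are tight for $w$. The group $\mathbb Z^B/\Lambda_w$ may be infinite.

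For the second lemma, let each $i\in U$ have a label $\gamma_i$ in a fixed finitely generated abelian group, and write $\gamma(S)=\sum_{i\in S}\gamma_i$. Let $\omega\ge0$ be rational weights on the edges of the complete graph on $U$ and one further node $o$. Let $f$ be a submodular function on the subsets of $U$ that can be evaluated in polynomial time.

**Lemma 3.** *Fix $\alpha>0$. Given a rational $\lambda>0$, one can find in deterministic polynomial time either*

(a) *a set $S\subseteq U$ with $\gamma(S)\ne0$ and $\omega(\delta(S))<\lambda$, or*

(b) *a list of subsets of $U$ such that, for every $S\subseteq U$ with $\omega(\delta(S))\le\alpha\lambda$, some listed set $S'$ has $\gamma(S')=\gamma(S)$ and $f(S')\le f(S)$.*

**Proof.** See the appendix. □

Lemma 3 is close to the results of Nägele and Zenklusen (2020) on near-minimum congruency-constrained cuts, which use random contractions. Our proof follows the tree-packing approach of Karger (2000), with the forests of Goemans and Williamson (1995) in place of spanning trees.

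## 4. A Cutting-Plane Algorithm

### 4.1. Computation of the Lower Bound

The algorithm applies the ellipsoid method to $LF5$. The cut constraints in (7) and (11) are separated by minimum cuts, and (9) by listing near-minimum cuts. Constraints (12) are separated by Theorem 2, and (8) by a knapsack approximation scheme.

**Theorem 3.** *For every fixed $0<\varepsilon\le1$, there is a deterministic polynomial-time algorithm that either proves a CVRP instance infeasible or returns an admissible point with $c\xi\le z^*$.*

**Proof.** See the appendix. □

### 4.2. Fixed Vehicle Capacity

When $Q$ is fixed, no rounding is needed. Let $LF3^+$ be $LF3$ with the additional constraints

$$\sum_{R\text{ visits }S}\zeta_R\ge r(S)\qquad\forall S\subseteq V'.\tag{14}$$

**Theorem 4.** *For every fixed $Q$, relaxation $LF3^+$ can be solved exactly in deterministic polynomial time. Its value is at most $z^*$. It is at least $z(LF1)$, $z(LF3)$, and the value of $\overline{LF4}$ with all constraints (1) added.*

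**Proof.** See the appendix. □

The other relaxations compared by Baldacci et al. (2004) are shown there to be dominated by $LF3$. Hence $LF3^+$ dominates them as well.

## 5. Limits on Further Improvement

Two standard lower bounds explain why $\varepsilon$ is fixed in Theorem 3 and why cutting planes are used.

**Theorem 5.** (a) *Suppose an algorithm either proves an instance infeasible or returns a solution of $\overline{LF4}$ satisfying (13), in time polynomial in the input length and $1/\varepsilon$. Then P = NP.*

(b) *Let $\varepsilon<1/2$, $Q=2$, $n=2M$, and $q_i=1$ for all $i$. Consider a linear system, with arbitrary auxiliary variables, whose projection on $\xi$ contains all CVRP solutions. If this projection lies in that of $\overline{LF4}$ and satisfies (13), then the system has $2^{\Omega(n)}$ inequalities.*

**Proof.** See the appendix. □

A recent preprint (OpenAI 2026) states that, for every constant $k$, it is NP-hard to distinguish bin-packing instances that fit in $M$ bins from those that need more than $M+k$. Assuming that result and P ≠ NP, no polynomial algorithm can replace $C_\varepsilon\log(m+1)$ by a constant when $\varepsilon\le1/2$. Indeed, a load of at most $3Q/2$ can be divided between two vehicles, so $k$ overloads for $S=V'$ give $r(V')\le M+k$. None of our theorems depends on this remark.

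## 6. Conclusions

We extended the two-commodity flow formulation so that its relaxation implies, besides the multistar inequalities, every bin-packing capacity constraint up to an overload of $\varepsilon Q$ on logarithmically many vehicles. For fixed $\varepsilon$, a lower bound with this property is computable in polynomial time. For fixed $Q$, the constraints can be enforced exactly.

The exponent given by our proof is exponential in a polynomial of $1/\varepsilon$, and we report no computational experiments. It remains open whether the same guarantee can be obtained with an exponent independent of $\varepsilon$.

## Appendix

We use the following published results.

**(R1) Sign-compatible decomposition** (Graver 1975; the bound is from Eisenbrand et al. 2018). Let $A$ be an integer matrix with $B$ rows and entries of absolute value at most $B$. Every integer vector $h$ with $Ah=0$ is a sum of integer vectors $g$ such that $Ag=0$ and $\|g\|_1\le H:=(2B^2+1)^B$, and each $g_j$ is zero or has the sign of $h_j$.

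**(R2) Fractional bin packing** (Hoberg and Rothvoss 2017). Let $r_f(S)=\max_{\pi\in\Pi}\pi(S)$, which by duality is the value of the configuration LP of $S$. There is an absolute constant $c_0$ with $r(S)\le r_f(S)+c_0\log(r_f(S)+1)$.

**(R3) Constrained forests** (Goemans and Williamson 1995). Suppose that the node sets of a complete graph are classified as active or inactive by a polynomial-time test. Assume that the empty set is inactive, and that complements and disjoint unions of inactive sets are inactive. For any nonnegative edge costs, one can find in deterministic polynomial time a forest that meets $\delta(S)$ for every active $S$. Its cost is at most twice that of any $y\ge0$ with $y(\delta(S))\ge1$ for all active $S$.

**(R4) Near-minimum cuts** (Nagamochi et al. 1997). For fixed $K$, all cuts of weight at most $K$ times a positive minimum cut weight can be listed in deterministic polynomial time.

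**(R5) The ellipsoid method** (Grötschel et al. 1988). Consider a system of inequalities, each of polynomially bounded encoding length. Given a polynomial separation algorithm, one can decide feasibility and optimize over the system in polynomial time. Submodular functions can also be minimized in polynomial time.

We need one consequence of (R5). Suppose a polynomial procedure either *accepts* a given point or returns an inequality of the system that the point violates. Then one can find an accepted point, or prove the system infeasible, in polynomial time. To do so, run the feasibility algorithm and stop at the first acceptance. Until then, all answers are those of a correct separation algorithm, and any feasible point must be accepted.

**Proof of Lemma 1.** A solution of $F5$ is a solution of (2)–(4) with integer $\xi$, so it defines a CVRP solution.

Conversely, take a CVRP solution. Let $u^l$ be the incidence vector of the route serving $l$. If $P$ is the set of large customers of a route, let $\zeta_P=1$ and let $v^P$ be the incidence vector of that route. Otherwise set both to zero.

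Each edge lies on at most one route, and a route visiting $S$ has at least two edges in $\delta(S)$. This gives (7), (9), (10), and (11). For a used edge $e$, the set $\{l:u^l_e=1\}$ is feasible, which gives (8). By (6), the routes visiting $S\subseteq L$ induce a packing of its coarse sizes, which gives (12). □

**Proof of Theorem 1.** Fix a nonempty set $S$ and let $m=\lfloor\xi(\delta(S))/2\rfloor$. By (9), $m\ge1$.

(A) *Three consequences of admissibility.* Constraints (10)–(12) give $\xi(\delta(S))\ge2\bar r(S\cap L)$. Hence

$$\bar r(S\cap L)\le m.\tag{15}$$

If $m<K$, then (9) gives $q(S)\le mQ$. If $m\ge K$, then (5) gives $q(S)<(m+1)Q$. In both cases,

$$q(S)\le(1+1/K)mQ.\tag{16}$$

For $\pi\in\Pi$, constraint (7) and the relaxed form of (8) give

$$2\pi(S)\le\sum_{l\in S}\pi_lu^l(\delta(S))\le(1+1/n)\,\xi(\delta(S)).$$

Because $\xi(\delta(S))\le2n$, it follows that $r_f(S)<m+2$. By (R2),

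$$\Delta:=r(S)-m\le2+c_0\log(m+3)\le(2+2c_0)\log(m+1).\tag{17}$$

If $\Delta\le0$, the required assignment exists. Assume $\Delta\ge1$, and fix a packing of $S$ into $m+\Delta$ bins of size $Q$. We remove $\Delta$ bins while disturbing few others, a use of sensitivity similar to that of Sanders et al. (2009).

(B) *Choice of the bins to repack.* Let $B=K^2$, and let the columns of $A$ be all patterns, including the zero pattern. By (6), the large customers in each bin of the fixed packing form a pattern of coarse sizes. Let $y$ count the bins with each pattern. By (15), there is an integer $y^*\ge0$ with $Ay^*=Ay$ whose entries sum to $m$.

Decompose $y^*-y$ by (R1). Its entries sum to $-\Delta$, and each summand has an integer sum of entries. We can therefore choose at most $\Delta$ summands whose total $g$ has entry sum at most $-\Delta$. Write $g=g^+-g^-$ in positive and negative parts. Then

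$$g^-\le y,\qquad\|g^-\|_1\le H\Delta,\qquad Ag^+=Ag^-,\qquad\|g^+\|_1\le\|g^-\|_1-\Delta.$$

Select $g^-_a$ bins with pattern $a$, for each $a$, and call the selected family $\mathcal B$. The coarse sizes of its large customers fit in $|\mathcal B|-\Delta$ bins of size $K^2$. This remains true when further bins are added to $\mathcal B$. Add bins until

$$|\mathcal B|=\min\{m+\Delta,\ (H+K)\Delta\},$$

and put $k=|\mathcal B|-\Delta\ge1$.

The total demand in $\mathcal B$ is at most $(1+1/K)kQ$. If $\mathcal B$ contains all bins, this is (16). Otherwise $k\ge K\Delta$, and the demand is at most $(k+\Delta)Q\le(1+1/K)kQ$.

(C) *Repacking.* Assign the large customers of $\mathcal B$ to $k$ vehicles according to the coarse packing. By (6), each load is at most $(1+1/K)Q$. Add the small customers of $\mathcal B$ one at a time, each to a vehicle of least load. By the bound on the total demand, that load is at most $(1+1/K)Q$ before the addition. All final loads are therefore at most $(1+2/K)Q\le(1+\varepsilon)Q$.

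The other $m-k$ bins are unchanged. Thus $m$ vehicles suffice, and at most $k\le(H+K)\Delta$ of them are overloaded. By (17), we may take $C_\varepsilon=(H+K)(2+2c_0)$.

This proves (13), and (5) holds for every solution of (2)–(4). Finally, loads are integers, so no load exceeds $Q$ when $\varepsilon Q<1$. □

**Proof of Lemma 2.** Let the columns $A_j$, $j\in J$, of a matrix $A$ be all patterns, with cost $\sigma_j=1$, and the vectors $-e_1,\dots,-e_B$, with cost $\sigma_j=0$. Surplus items can be deleted from a packing, so

$$\rho(b)=\min\{\sigma y:\ Ay=b,\ y\in\mathbb Z_+^J\}.\tag{18}$$

The weightings are exactly the rational vectors $w$ with $wA\le\sigma$. They satisfy $0\le w_t\le1$, so every reduced cost $\sigma_j-wA_j$ lies in $[0,1]$. Call column $j$ *tight* if its reduced cost is zero. The tight columns generate $\Lambda_w$. For every optimal $y$ in (18),

$$d_w(b)=\sum_{j\in J}(\sigma_j-wA_j)y_j.\tag{19}$$

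(A) *Construction of $W$.* For $\tau\subseteq J$, consider the LP

$$\min\{\sigma h:\ Ah=0,\ h_j\ge0\ \ \forall j\notin\tau\}.\tag{20}$$

Suppose its value is zero. Its rational dual solutions are the weightings for which all columns of $\tau$ are tight. By strict complementarity in linear programming, there are such a weighting $w^\tau$ and a rational optimal solution $h^\tau$ such that

$$h^\tau_j>0\quad\text{for every }j\notin\tau\text{ that is tight for }w^\tau.\tag{21}$$

Scale $h^\tau$ to be integer. Let $W$ contain one vector $w^\tau$ for each $\tau$ for which (20) has value zero, and let $C=H|J|$.

(B) *Choice of $w$.* Given $b$, let $y$ be optimal in (18) and put $\tau=\{j:y_j\ge H\}$. We claim that

$$\sigma\tilde y\ge\rho(b)\quad\text{for all }\tilde y\in\mathbb Z^J\text{ with }A\tilde y=b\text{ and }\tilde y_j\ge0\ \ \forall j\notin\tau.\tag{22}$$

Decompose $\tilde y-y$ by (R1), and let $g$ be any summand. For $j\in\tau$, we have $y_j+g_j\ge0$ because $|g_j|\le H$. For $j\notin\tau$, the number $y_j+g_j$ lies between $y_j$ and $\tilde y_j$, so it is also nonnegative. Thus $y+g$ is feasible in (18), and $\sigma g\ge0$. Adding over the summands proves (22).

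If (20) had a solution of negative cost, it would have an integer one, and adding it to $y$ would contradict (22). Hence $w=w^\tau$ belongs to $W$. In (19), the terms with $j\in\tau$ vanish and every other term is at most $H$. This proves (a).

(C) *Proof of (b).* Let $b'\in\mathbb Z_+^B$ with $b'-b\in\Lambda_w$, and let $y'$ be optimal in (18) for $b'$. Write $b-b'=As$, where $s$ is an integer vector supported on tight columns. Then $\sigma s=w(b-b')$.

For a sufficiently large integer $\theta$, the vector $\tilde y=y'+s+\theta h^\tau$ is nonnegative outside $\tau$. On tight columns this follows from (21), and on the other columns $s_j=0$. Also $A\tilde y=b$ and $\sigma h^\tau=0$. By (22),

$$\rho(b)\le\rho(b')+w(b-b'),$$

which is (b). □

**Proof of Lemma 3.** The case $U=\varnothing$ is trivial, so let the graph have $\mu\ge1$ edges. Give $o$ the label $-\gamma(U)$, and call a node set *active* if its labels have nonzero sum. This classification satisfies the assumptions of (R3).

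(A) *Light active cuts.* This step is the argument of Padberg and Rao (1982), as extended by Gabow et al. (1998). Compute a Gomory–Hu cut tree for $\omega$. If a tree edge of weight less than $\lambda$ defines an active cut, return the side not containing $o$. This is outcome (a).

Otherwise, delete all tree edges of weight less than $\lambda$. Each remaining component is inactive, since its complement is a disjoint union of sides of the cuts just tested. A cut of weight less than $\lambda$ cannot separate the ends of a remaining tree edge. Its sides are therefore unions of these components and are inactive. So $\omega(\delta(S))\ge\lambda$ for every active $S$.

(B) *A family of forests.* We turn (R3) into a packing of forests, in the spirit of Carr and Vempala (2002), by multiplicative weights. Put $k_e=\lfloor\mu\omega_e/\lambda\rfloor+1$. By (A), the vector $k/\mu$ has value at least 1 on every active cut.

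Start with $\phi_e=1$ for all $e$, and write $\Phi=\sum_e\phi_e$. In each of $\mu^2$ rounds, compute a forest by (R3) for the costs $\phi_e/k_e$, and multiply $\phi_e$ by $1+1/k_e$ on its edges. All numbers keep polynomial length.

The increase of $\Phi$ in a round equals the cost of the forest, which is at most $2\Phi/\mu$. At the end,

$$\Phi\le\mu(1+2/\mu)^{\mu^2}\le2^{4\mu}.$$

If $e$ lies in $n_e$ forests, then $\phi_e=(1+1/k_e)^{n_e}\ge2^{n_e/k_e}$, so $n_e\le4\mu k_e$. Hence, whenever $\omega(\delta(S))\le\alpha\lambda$, the average number of edges of a forest in $\delta(S)$ is at most

$$\frac4\mu\sum_{e\in\delta(S)}k_e\le4\alpha+4.\tag{23}$$

(C) *The list.* Enumerate every forest $F$ from (B), every $X\subseteq F$ with $|X|\le4\alpha+4$, and every choice of one end of each edge of $X$. There are polynomially many such choices. For each, let $\mathcal L$ be the family of sets $S\subseteq U$ that contain the chosen ends and satisfy $F\cap\delta(S)=X$.

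The members of $\mathcal L$ are the unions of components of $F\setminus X$ that contain the chosen ends and avoid both $o$ and the other ends. (Isolated nodes count as components.) If these conditions are consistent, minimizing $f$ over $\mathcal L$ is a submodular minimization over the undecided components. Put a minimizer on the list.

All members of $\mathcal L$ have the same label. To see this, take $S,S'\in\mathcal L$. On a tree of $F$ that contains an edge of $X$, the two sets cut the same edges and agree at a node, so they coincide. Every other tree of $F$ is split by neither set. It is also inactive, because no edge of $F$ leaves it. Thus $\gamma(S)=\gamma(S')$.

By (23), every $S$ with $\omega(\delta(S))\le\alpha\lambda$ belongs to one of the families $\mathcal L$. This gives outcome (b). □

**Proof of Theorem 2.** All values $\rho(b(S))$ can be tabulated by dynamic programming over at most $(|U|+1)^B$ vectors. Any given set can therefore be tested for violation. Let $W$ and $C$ be as in Lemma 2. We perform steps (A) and (B) for each $w\in W$.

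(A) *Comparison with a cut function.* Give each item the weight that $w$ assigns to its size, and write $w(S)=wb(S)$. Let $U_w$ be the set of items of positive weight, and let $D$ be a common denominator of $w$. For $S\subseteq U_w$, define

$$f(S)=N(S)-w(S)=\sum_{P\cap S\ne\varnothing}\zeta_P\bigl(1-w(P\cap S)\bigr).\tag{24}$$

The second equality uses $\sum_{P\ni i}\zeta_P=1$. The function $f$ is submodular, and $S$ is violated exactly when $f(S)<d_w(b(S))$.

For each listed $P$, let $P^+$ consist of $P\cap U_w$, together with the node $o$ if $w(P)<1$. Join the nodes of $P^+$ by a path, which has at most $B$ edges, and give each edge weight $\zeta_P$. Let $\omega$ be the sum of these weighted paths.

Say that $S\subseteq U_w$ *splits* $P^+$ if it contains some but not all of its nodes.

- If $S$ does not split $P^+$, then either $P\cap S=\varnothing$ or $w(P\cap S)=w(P)=1$. So $P$ contributes zero to both $f(S)$ and $\omega(\delta(S))$.
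- If $S$ splits $P^+$, then either $w(P)<1$ or $S$ omits an item of $P$ of positive weight. In both cases $1/D\le1-w(P\cap S)\le1$. The path of $P$ contributes between $\zeta_P$ and $B\zeta_P$ to $\omega(\delta(S))$.

Consequently,

$$f(S)\le\omega(\delta(S))\le BD\,f(S)\qquad\forall S\subseteq U_w.\tag{25}$$

(B) *Application of Lemma 3.* Label an item of size $t$ with the class of $e_t$ in $\mathbb Z^B/\Lambda_w$, so that $\gamma(S)$ is the class of $b(S)$. Apply Lemma 3 to $U_w$, $\omega$, and $f$, with $\lambda=1/D$ and $\alpha=BD^2C$.

Suppose it returns a set $S$ as in outcome (a). Since $b(S)\notin\Lambda_w$, an optimal solution of (18) for $b(S)$ uses a column that is not tight. By (19), $d_w(b(S))\ge1/D$. By (25), $f(S)<1/D$. So $S$ is violated, and we stop.

In outcome (b), we test every listed set and stop if one is violated.

(C) *Correctness.* Suppose that some $S^*\subseteq U$ is violated. Let $w$ be given by Lemma 2 for $b^*=b(S^*)$, and put $S=S^*\cap U_w$. Only items of weight zero have been removed, so

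$$w(S)=w(S^*),\qquad b(S)-b^*\in\Lambda_w,\qquad N(S)\le N(S^*).$$

Therefore $f(S)<d_w(b^*)\le C$, and (25) gives $\omega(\delta(S))\le BDC=\alpha\lambda$.

If outcome (a) occurs for this $w$, a violated set is found. Otherwise the list contains a set $S'$ with $b(S')-b^*\in\Lambda_w$ and $f(S')\le f(S)$. By Lemma 2(b),

$$f(S')\le f(S)<d_w(b^*)\le d_w(b(S')).$$

Thus $S'$ is violated and is detected.

The set $W$, the groups, and the numbers $\alpha$ depend only on $B$. The running time is therefore polynomial. □

**Proof of Theorem 3.** For fixed $K$, relaxation $LF5$ has polynomially many variables. Let $\eta=1/(4n)$. Let $\mathcal I$ be the system of constraints of $LF5$, with (8) restricted to vectors $\pi\in\Pi$ whose entries are multiples of $\eta/n$. Each inequality of $\mathcal I$ has polynomial encoding length. We describe a procedure that either returns a violated inequality of $\mathcal I$ or accepts, and that accepts only admissible points.

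(A) *Constraints other than (8).* Check (2)–(4), (10), nonnegativity, and $u^l\le\xi$ directly. Check the cut constraints in (7) and (11) by minimum cuts between a customer and $\{0,n+1\}$.

If these constraints hold, merge $0$ and $n+1$. By (7), every cut of the resulting graph has $\xi$-weight at least 2. A set violating (9) has cut weight less than $2K$, so (R4) finds it. Next, check (12) by Theorem 2 with $U=L$ and $B=K^2$. Its hypotheses hold by (6) and (10).

(B) *Constraints (8).* We use approximate separation as in Karmarkar and Karp (1982). If $\xi_e=0$, then all $u^l_e$ vanish and (8) holds for $e$. For each $e$ with $\xi_e>0$, consider the following system in the variables $\pi$:

$$\pi\ge0,\qquad\sum_l\pi_lu^l_e\ge(1+4\eta)\xi_e,\qquad\pi(T)\le1\quad\text{for all feasible }T.\tag{26}$$

Given $\pi$, check the first two conditions directly. Then use the scheme of Ibarra and Kim (1975) to find, in time polynomial in the input and $1/\eta$, a feasible $T$ whose weight is within a factor $1+\eta$ of the maximum. Return its inequality if $\pi(T)>1$, and accept $\pi$ otherwise. By (R5), we either prove (26) infeasible or obtain an accepted $\pi$.

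If (26) is infeasible, the relaxed form of (8) holds for $e$, since $4\eta=1/n$. If $\pi$ is accepted, then $\pi/(1+\eta)\in\Pi$. Round this vector down to multiples of $\eta/n$, obtaining $\pi'\in\Pi$. Since $u^l_e\le\xi_e$,

$$\sum_l\pi'_lu^l_e\ge\Bigl(\frac{1+4\eta}{1+\eta}-\eta\Bigr)\xi_e>\xi_e.$$

This is a violated inequality of $\mathcal I$. If neither (A) nor (B) finds a violation, the point is admissible and we accept it.

(C) *The objective.* For an integer $z$, apply (R5) to $\mathcal I$ together with $c\xi\le z$. We obtain either an admissible point of cost at most $z$ or a proof that this system is infeasible. In the second case, Lemma 1 gives $z^*>z$.

If the second case occurs for $z=c(\bar E)$, the instance is infeasible. It always occurs for $z=-1$. Otherwise, run a binary search that keeps the second outcome at its lower end and the first at its upper end. It ends with an integer $z$ such that $z^*>z-1$, and with an admissible point of cost at most $z$. Since costs are integers, $c\xi\le z\le z^*$. □

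**Proof of Theorem 4.** A route has at most $Q$ customers, so $LF3$ has polynomially many variables. Theorem 2 with $B=Q$ separates (14), and (R5) then solves $LF3^+$. Every CVRP solution satisfies (14), so $z(LF3)\le z(LF3^+)\le z^*$.

Let $\zeta$ be a solution of $LF3^+$. Orient each route $R$ from $0$ to $n+1$, and let $\xi^R$ be its incidence vector. On each traversed arc $(i,j)$, let $x^R_{ij}$ be the demand still to be delivered and let $x^R_{ji}=Q-x^R_{ij}$. Set all other entries to zero.

At a customer $i$ of $R$, the degree of $\xi^R$ is 2 and the net inflow of $x^R$ is $2q_i$. The three sums in (3) equal $q(R)$, $Q-q(R)$, and $Q$. The homogeneous constraints in (4) hold for each route. Hence $(x,\xi)=\sum_R\zeta_R(x^R,\xi^R)$ satisfies (2)–(4), where $\xi\le1$ holds because every edge has a customer end. This point has the same cost as $\zeta$.

Each route visiting $S$ has at least two edges in $\delta(S)$, so (14) implies (1). Thus $(x,\xi)$ is feasible for $\overline{LF4}$ with (1) added, and $\xi$ is feasible for $LF1$. □

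**Proof of Theorem 5.** (a) Deciding whether $r(V')\le M$ is NP-complete even when $Q$ is polynomially bounded (Garey and Johnson 1979). Since the graph is complete and $M\le n$, this condition is equivalent to feasibility of the CVRP instance. Run the algorithm with $\varepsilon=1/(Q+1)$, so that $r_\varepsilon=r$. If it returns a point, then $2M=\xi(\delta(V'))\ge2r(V')$. Otherwise the instance is infeasible. The algorithm therefore decides the bin-packing problem in polynomial time.

(b) Here $r_\varepsilon(S)=\lceil|S|/2\rceil$. Let $E(S)$ be the set of edges with both ends in $S$. The degree equations and (13) give $\xi(E(S))\le\lfloor|S|/2\rfloor$, and $\xi(\delta(V'))=2M$ gives $\xi(E(V'))=n/2$.

Taking $S=V'\setminus\{i\}$ shows that every customer has degree at least 1 in $E(V')$. These degrees sum to $n$, so all of them equal 1. By Edmonds (1965), the restriction of $\xi$ to $E(V')$ lies in the perfect matching polytope of the complete graph on $V'$.

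Conversely, every perfect matching gives a CVRP solution. The system is thus an extended formulation of that polytope, and every such formulation has $2^{\Omega(n)}$ inequalities (Rothvoss 2017). □
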